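# Critical Learning Rate: Exact Limits on the Convergence of Gradient Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient layer, introduced by Nitanda and Suzuki, moves each generated sample along the gradient of a Wasserstein critic. No parametric generator restricts this motion, so a stack of such layers is expected to reach the data when the critics are exact and the learning rate is small. We ask how small it must be. For finite training sets with minimum pairwise distance $s$, the worst-case threshold is exactly $2s/3$ in every dimension at least two. Up to this value, almost every sample eventually stays within one step of the training set. Apart from finitely many exceptional rates, the Wasserstein error is also asymptotically at most one step. For any larger constant, there is an open set of training sets and initializations on which a fixed fraction of the samples stays far from the data forever. Moreover, we show that for a continuous data distribution no learning rate need be small enough. One fixed distribution on eight parallel segments has, for every small learning rate, a cycle of period two at Wasserstein distance at least $1/26$.

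## 1 Introduction

Wasserstein GANs [1, 4] train a generator against a critic that estimates the 1-Wasserstein distance $W_1$ to the data. The generator can follow the critic only in the directions that its parameters allow. Nitanda and Suzuki [10] removed this restriction with the *gradient layer* $x\mapsto x+\eta\nabla f(x)$, where $f$ is the current critic and $\eta$ is the learning rate. They interpreted a stack of these layers as functional gradient descent and as a discretized gradient flow. Because $W_1$ can always be reduced along an optimal transport, they argued that the method should escape local optima.

This argument leaves open what the discrete layers actually do. The convergence theorem of [10] assumes a smooth objective and concludes that the gradient becomes small. The gradient of an exact critic, however, has norm one at every sample that has to move. Samples close to the data therefore overshoot, at every learning rate. If the matching between samples and data were fixed, this would cause an error of at most $\eta$. But the matching is recomputed at each layer, and small overshoots might combine into a large error.

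In this study, we determine when they can. Let $s$ be the minimum distance between the points of a finite training set. We prove that overshoots never accumulate when $\eta\le 2s/3$ (Theorem 1), and that the constant $2/3$ is optimal (Theorem 2). Just above it, the layers can drive samples around a closed loop forever. The resulting error does not vanish with $\eta$, and it survives perturbations of both the data and the initialization.

The training sets of Theorem 2 depend on $\eta$. One might still hope that each fixed data distribution is learned as $\eta\to0$, as the gradient flow interpretation suggests. We disprove this with a distribution supported on eight segments (Theorem 3). There, an oscillation at scale $\eta$ reverses the direction of distant samples at every layer.

The closest work is that of Milne, Bilocq and Nachman. They show that an exact layer reduces $W_1$ by $\eta$ as long as no sample overshoots [8], and that it reduces $W_1$ if fewer than half of the samples overshoot [9]. These conditions fail once most samples have arrived, which is the regime studied here. Malik and Huang [6] prove that the scheme has subsequential limits as $\eta\to0$; their theorem does not say whether the limits approach the data. The non-convergence examples of Mescheder et al. [7] concern critics trained for finitely many steps. Pathological subgradient dynamics are known for specially constructed Lipschitz objectives [2, 11]. Our objective is $W_1$ itself, and every critic is optimal.

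## 2 Brief Review of Gradient Layers

Let $\mu_D$ be the data distribution on $\mathbb R^d$. All measures are assumed to have finite first moments. An *exact critic* for $\mu$ is a 1-Lipschitz function $f$ such that
$$\mathbb E_{\mu_D}[f]-\mathbb E_\mu[f]=W_1(\mu,\mu_D).$$
We study the functional gradient method of [10] with these ideal critics:
$$\mu_{k+1}=(id+\eta\nabla f_k)_\sharp\,\mu_k. \tag{1}$$
Here $f_k$ is any exact critic for $\mu_k$ that is differentiable $\mu_k$-almost everywhere. For $x\ne y$, we denote the step from $x$ toward $y$ by
$$T_y(x)=x+\eta\,\frac{y-x}{|y-x|}.$$

The first part of the following proposition is standard [4, 8].

**Proposition 1.** *Let $(X,Y)$ be an optimal coupling of $\mu_k$ and $\mu_D$. Then $X+\eta\nabla f_k(X)=T_Y(X)$ almost surely on $\{X\neq Y\}$. If $\mu_D$ has finite support and $\mu_0$ is absolutely continuous, then (1) is defined for all $k$, and every $\mu_k$ is absolutely continuous.*

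## 3 Overshooting of Gradient Layers

In this section and the next, $\mu_D$ is supported on a set $S$ of $n\ge2$ points with minimum pairwise distance $s$. We write $d_S(x)$ for the distance from $x$ to $S$.

### 3.1 High-level idea

Take $\eta=1$. A layer changes the distance $R$ from a sample to its target into $|R-1|$. The transport cost thus increases exactly when $R<1/2$. If the sample keeps its target, the next layer cancels the increase.

Now consider a sample moving along a line, and let $\kappa>0$ be small. It approaches a training point from distance $1+\kappa$, and then from distance $\kappa$. After overshooting, it is reassigned to the next training point, at distance $1/2-2\kappa$. These three steps change the cost by
$$-1+(1-2\kappa)+4\kappa=2\kappa>0.$$
Repeating the pattern can offset the progress made by samples far from the data. The two training points are $3/2-3\kappa$ apart, which suggests the threshold $\eta=2s/3$.

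### 3.2 A corrected objective

Below this threshold, no pattern of reassignments can keep raising the cost. To show this, we use
$$\psi(x)=\min\{2d_S(x),\eta\}$$
as a storage function in the sense of Willems [13].

**Proposition 2.** *Let $\eta\le2s/3$, $y\in S$ and $x\ne y$. Then*
$$\delta(x,y):=|x-y|-|T_y(x)-y|+\psi(T_y(x))-\psi(x)\ \ge\ 0.$$
*If $|x-y|>\eta$, then $\delta(x,y)\ge\psi(T_y(x))$.*

Consequently, $W_1(\mu_k,\mu_D)-\mathbb E_{\mu_k}[\psi]$ is nonincreasing for absolutely continuous $\mu_0$, although $W_1(\mu_k,\mu_D)$ need not be.

## 4 Convergence Analysis

We first give the positive result. It allows any dimension and any weights on $S$.

**Theorem 1.** *Let $\mu_0$ be absolutely continuous and let $0<\eta\le 2s/3$.*

*(i) The iteration (1) satisfies*
$$\sum_{k\ge1}\mu_k\{d_S\ge\eta\}\le\frac{W_1(\mu_0,\mu_D)}{\eta}+1 .$$

*(ii) There is a set $\mathcal E\subset[s/2,\,2s/3]$, depending only on $S$ and having at most $n^3$ elements, such that for $\eta\notin\mathcal E$,*
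$$\limsup_{k\to\infty}W_1(\mu_k,\mu_D)\le\eta .$$

Part (i) bounds the expected number of layers that a sample spends away from the training set. The bound is essentially the time needed to travel the distance $W_1(\mu_0,\mu_D)$. An error of order $\eta$ in (ii) is unavoidable, since every sample moves by $\eta$ at every layer.

The next theorem shows that both conclusions fail if $2/3$ is replaced by any larger constant. We write $W_\infty(\mu,\mu')\le\rho$ if some coupling of $\mu$ and $\mu'$ moves no point by more than $\rho$.

**Theorem 2.** *Let $d\ge2$, $0<\kappa\le1/20$ and $0<\eta\le\kappa/10$. There exist a set $S^*$ of at most $3/\eta$ points in the unit ball, with minimum distance $(3/2-3\kappa)\eta$, a finitely supported probability measure $\mu^*$, and $\rho>0$ with the following property.*

*Let $S$ be obtained by moving each point of $S^*$ by at most $\rho$, and let $\mu_D$ be uniform on $S$. Let $\mu_0$ be absolutely continuous with $W_\infty(\mu_0,\mu^*)\le\rho$. Then, for every $k\geq 0$,*
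$$\mu_k\{d_S\ge\kappa/80\}\ge\kappa/25,\qquad\text{and hence}\qquad W_1(\mu_k,\mu_D)\ge\kappa^2/2000 .$$

These lower bounds do not depend on $\eta$. Since the data may be perturbed, the failure also occurs for training sets in general position, and it occurs for smooth initial densities.

## 5 Gradient Flow Perspective

We now fix the data distribution and let $\eta$ tend to zero. If (1) tracked the gradient flow described in [10], the objective would decrease at the rate $\mathbb E_{\mu_k}|\nabla f_k|^2$ in the time variable $k\eta$. We show that it need not decrease at all.

Take a square of side 4 in the plane, oriented counterclockwise. Give weight 1 to each corner. On each side, give weight 25 to the point at distance 1 from the terminal corner. Let $\mu_D$ be the normalized product of this measure with the uniform distribution on $[0,1]$. It is supported on eight vertical segments in $\mathbb R^3$. Let $\mu^\circ$ be the measure obtained by moving the four corner segments to the midpoints of the sides.

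**Theorem 3.** *For this $\mu_D$, there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0)$ the iteration (1) has an orbit of period two with the following properties.*

*(i) For every $k$, a fraction $1/26$ of $\mu_k$ lies at distance at least 1 from the support of $\mu_D$. In particular, $W_1(\mu_k,\mu_D)\ge1/26$.*

*(ii) The orbit does not depend on the choice of critics in (1), and $|\nabla f_k|=1$ holds $\mu_k$-almost everywhere.*

*(iii) As $\eta\to0$, both measures of the orbit converge to $\mu^\circ$ in $W_1$.*

Thus the constant curve $\mu^\circ$ is a small-step limit of gradient layers, uniformly over all time. Yet $\mu^\circ$ is not a local minimizer. Sliding the four displaced segments toward the corners by $t\in[0,2]$ gives the objective value $(2-t)/26$, as certified by minus the distance to the nearest corner segment.

The mechanism differs from that of Theorem 2. Samples above the midpoints are almost indifferent between the clockwise and counterclockwise directions. Samples on the heavy segments oscillate vertically in cells of height about $20\eta$. This oscillation changes which direction is cheaper at every layer, so the distant samples keep undoing their previous step.

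## 6 Conclusion

We have shown that the worst-case critical learning rate of exact gradient layers is two thirds of the separation of the training set. We have also given a fixed continuous distribution for which every small learning rate admits a cycle far from the data. Hence removing the parametric generator does not by itself guarantee convergence, even with optimal critics and arbitrarily small steps.

Several questions remain. We do not know whether the exceptional set in Theorem 1(ii) can be removed. The radius $\rho$ in Theorem 2 is very small, and we do not claim that the cycles of Theorem 3 are stable. Our results do not cover penalized critics, decaying learning rates, or data with a Lebesgue density.

# Appendix

## A Brief Review of Optimality Conditions

We use Kantorovich–Rubinstein duality [12, Chapter 5] in the following form. Optimal couplings and exact critics exist. A coupling $(X,Y)$ of $\mu$ and $\mu_D$ and a 1-Lipschitz function $f$ are both optimal if and only if
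$$f(Y)-f(X)=|X-Y|\quad\text{almost surely}. \tag{2}$$

As in semi-discrete transport [5], we construct critics of the form
$$f(x)=\max_{y\in E}\{w(y)-|x-y|\}, \tag{3}$$
where $E$ is compact and $w$ is continuous. This function is 1-Lipschitz and satisfies $f\ge w$ on $E$. Hence $f(y)-f(x)=|x-y|$ whenever $y$ attains the maximum at $x$. By Danskin's theorem [3], $f$ is differentiable at every $x\notin E$ at which the maximizer is unique.

We also need a consequence of the usual cycle-exchange argument. Given finitely many points $x_i$, points $y_1,\dots,y_n$ and numbers $w_1,\dots,w_n$, call $(i,j)$ *tight* if $j$ maximizes $w_j-|x_i-y_j|$.

**Lemma A.** *Let $\pi^*$ be a probability distribution on the tight pairs. There is $\rho_0>0$ with the following property. Suppose that random indices $(I,J)$ have the same marginals as $\pi^*$, that $|X-x_I|\le\rho_0$ and $|Y-y_J|\le\rho_0$, and that $(X,Y)$ is an optimal coupling of its marginals. Then $(I,J)$ is almost surely tight.*

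*Proof.* Put $F_i=\max_j\{w_j-|x_i-y_j|\}$. The quantity $|x_i-y_j|-w_j+F_i$ vanishes on tight pairs and is at least some $\Delta>0$ on the others. Take $\rho_0<\Delta/(4n)$.

Suppose the law $\pi$ of $(I,J)$ charges a pair $(i_1,j_1)$ that is not tight. The difference $\pi-\pi^*$ has zero marginals, so it decomposes into alternating simple cycles. We thus obtain pairs $(i_1,j_1),\dots,(i_p,j_p)$ charged by $\pi$, with $p\le n$, such that every $(i_{a+1},j_a)$ is charged by $\pi^*$. Indices are taken cyclically. The terms $w_j$ and $F_i$ cancel around the cycle, so
$$\sum_a|x_{i_a}-y_{j_a}|\ge\sum_a|x_{i_{a+1}}-y_{j_a}|+\Delta .$$
Replacing these points by the corresponding values of $X$ and $Y$ changes each distance by at most $2\rho_0$. Rerouting a small mass $t$ around the cycle therefore saves at least $t(\Delta-4p\rho_0)>0$. This contradicts optimality. ∎

## B Proofs

### Proof of Proposition 1

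By (2), $f_k$ increases with slope one along the segment from $X$ to $Y$. Since $|\nabla f_k|\le1$, its gradient at $X\neq Y$ is $(Y-X)/|Y-X|$.

With $R=|y-x|$ and $e=(y-x)/R$, we have
$$DT_y(x)=ee^\top+(1-\eta/R)(I-ee^\top). \tag{4}$$
Thus $T_y$ is a local diffeomorphism outside the null set where $R\in\{0,\eta\}$, and preimages of null sets under $T_y$ are null.

Suppose that $\mu_k$ is absolutely continuous and that $\mu_D$ has finite support $S$. Every exact critic is differentiable $\mu_k$-almost everywhere by Rademacher's theorem, and $X\ne Y$ almost surely. For every null set $Z$, we get $\mu_{k+1}(Z)\le\sum_{y\in S}\mu_k(T_y^{-1}Z)=0$. Induction finishes the proof. ∎

### Proof of Proposition 2

Rescale so that $\eta=1$ and $s\ge3/2$. Put $R=|x-y|$ and $x^+=T_y(x)$. Then
$$\delta(x,y)=2\min\{R,1\}-1+\psi(x^+)-\psi(x).$$

- If $R<1/2$, then $x^+$ is at distance $1-R>1/2$ from $y$, and at distance at least $s-1\ge1/2$ from the rest of $S$. Hence $\psi(x^+)=1$. Since $\psi(x)\le2R$, we get $\delta\ge0$.
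- If $1/2\le R\le1$, then $d_S(x^+)=1-R$. Hence $\delta=1-\psi(x)\ge0$.
- If $R>1$, then $\delta=\psi(x^+)+1-\psi(x)\ge\psi(x^+)$. ∎

### Proof of Theorem 1

Let $\mathcal E$ consist of $2s/3$ and of those $\eta\le2s/3$ for which
$$\Big|c\pm\eta\frac{y-c}{|y-c|}-c'\Big|=\eta \tag{5}$$
for some sign, some $c\in S$ and some $y,c'\in S\setminus\{c\}$. With $e=(y-c)/|y-c|$, equation (5) implies $|c-c'|^2=2\eta\,|e^\top(c-c')|$. Each triple therefore contributes at most one value, and that value is at least $s/2$. Hence $|\mathcal E|\le n(n-1)^2+1\le n^3$.

Now rescale so that $\eta=1$. Let $X_0\sim\mu_0$ and $X_{k+1}=X_k+\nabla f_k(X_k)$. Given $X_k$, draw $Y_k$ from an optimal coupling. Put $R_k=|X_k-Y_k|$ and $\delta_k=\delta(X_k,Y_k)$. By Proposition 1, almost surely $X_k\notin S$ and $X_{k+1}=T_{Y_k}(X_k)$ for all $k$. In particular, $R_k\notin\{0,1\}$.

**Part (i).** Since $(X_{k+1},Y_k)$ is a coupling of $\mu_{k+1}$ and $\mu_D$,
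$$\mathbb E\delta_k\le W_1(\mu_k,\mu_D)-W_1(\mu_{k+1},\mu_D)+\mathbb E\psi(X_{k+1})-\mathbb E\psi(X_k).$$
Summing and using $0\le\psi\le1$ gives
$$\sum_{k\ge0}\mathbb E\delta_k\le W_1(\mu_0,\mu_D)+1. \tag{6}$$
If $d_S(X_{k+1})\ge1$, then $R_k>1$, and Proposition 2 gives $\delta_k\ge1$. Since $\delta_k\ge0$ always, (i) follows.

**Part (ii).** Now $s>3/2$. By (6), $\delta_k\to0$ almost surely. Fix such a trajectory. We show that $\limsup_k R_k\le1$.

Call a step *short* if $R_k<1$ and *full* if $R_k>1$. We may assume that there are infinitely many full steps. Let the $i$-th one go from $z_i$ to $p_i$. Let $c_i$ be a point of $S$ nearest to $p_i$, and put $r_i=|p_i-c_i|>0$. Proposition 2 gives $r_i\to0$. Moreover,
$$1-r_i\le|z_i-c_i|\le1+r_i. \tag{7}$$
Hence $d_S(z_i)\ge\min\{1-r_i,\,s-1-r_i\}>1/2$ for large $i$.

*Step 1: the motion between full steps.* We claim that, for large $i$,
$$z_{i+1}=T_{c_i}(p_i),\qquad\text{so that}\qquad|z_{i+1}-c_i|=1-r_i. \tag{8}$$
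At late times, no full step starts from a point with $d_S<1/2$. The only short step from such a point is toward its nearest training point, because all others are at distance greater than 1. The step after $p_i$ therefore leads to $z=T_{c_i}(p_i)$, and $d_S(z)>1/2$.

A short step from $z$ toward some $y\in S$ ends at distance less than $1/2$ from $y$. The following step is then toward $y$ again, and it returns to $z$. The next full step must thus start from $z$, which proves (8).

*Step 2: two kinds of full steps.* Call the $i$-th full step *direct* if its target is $c_i$, and *indirect* otherwise. For a late direct step, there is a unit vector $v$ such that
$$z_i=c_i-(1+r_i)v,\qquad z_{i+1}=c_i+(1-r_i)v. \tag{9}$$
The distance to the target is then $1+r_i\to1$. It remains to show that only finitely many steps are indirect.

Define the finite set
$$H(c)=\Big\{c\pm\frac{y-c}{|y-c|}:\ y\in S\setminus\{c\}\Big\},$$
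which is symmetric about $c$. An indirect step with target $y$ starts at $z_i=p_i-(y-p_i)/|y-p_i|$. Hence $\operatorname{dist}(z_i,H(c_i))\to0$ along the indirect steps.

Since $\eta\notin\mathcal E$, no point of $H(c)$ is at distance exactly 1 from a training point other than $c$. By (8) and finiteness, there is $\gamma>0$ such that, for large $i$,
$$\operatorname{dist}(z_i,H(c_i))<\gamma\quad\Longrightarrow\quad c_{i-1}=c_i\ \text{ and }\ |z_i-c_i|=1-r_{i-1}. \tag{10}$$

*Step 3: indirect steps stop.* Let step $i$ be indirect, with $i$ large. Then $\operatorname{dist}(z_i,H(c_i))<\gamma/2$. By (10) and (7), we have $c_{i-1}=c_i$ and $r_i\ge r_{i-1}$.

Suppose step $i-1$ were direct. By (9) and the symmetry of $H(c_i)$,
$$\operatorname{dist}(z_{i-1},H(c_{i-1}))<\gamma/2+2r_{i-1}<\gamma .$$
Then (10) gives $|z_{i-1}-c_{i-1}|<1$, which contradicts (9). So step $i-1$ is also indirect.

If infinitely many full steps were indirect, it would follow that all late ones are, and that $r_i$ is eventually nondecreasing. This is impossible, since $0<r_i\to0$.

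We have proved that $\limsup_k R_k\le1$ almost surely. Each step either stays on the segment to its target or ends within distance 1 of that target. Hence $|X_k|\le\max\{|X_0|,\,1+\max_{y\in S}|y|\}$, and the $R_k$ have a common integrable bound. The reverse Fatou lemma gives $\limsup_k W_1(\mu_k,\mu_D)=\limsup_k\mathbb ER_k\le1$. ∎

### Proof of Theorem 2

Set
$$N=\Big\lfloor\frac{\kappa}{10\eta}\Big\rfloor,\qquad q=\Big\lceil\frac{4N+1}{2\kappa}\Big\rceil,\qquad M=4N+2+3q,\qquad\varepsilon=\frac{\kappa^M}{8}.$$
Then $N\ge1$, $q\le3N/\kappa$ and $M\le10N/\kappa$. We build the example with learning rate 1 in a plane of $\mathbb R^d$, and multiply all lengths by $\eta$ at the end.

*Step 1: a sawtooth function.* Divide $[0,M]$ into consecutive intervals, called teeth. A tooth of type $(a,b)$ has length $a$. Its *rising part* is its initial portion of length $a-b$, which ends at its *peak*. The types are $(4N,\varepsilon)$, then $(2,\frac12)$, and then $q$ repetitions of the pair
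$$(2,\,1-\kappa),\qquad(1,\,\tfrac12+2\kappa).$$

Put $\lambda=\sum(a-b)/\sum b$, where the sums run over all teeth. Since $\sum(a-2b)=4N+1-2\varepsilon-2\kappa q<0$, we have $\lambda<1$. The first two teeth satisfy $a-b>b$, so
$$\lambda\ge\frac{3/2-\kappa}{3/2+\kappa}\ge\frac1{1+4\kappa}\ge\frac56 .$$

Let $w$ be the continuous function with $w(0)=0$, slope 1 on the rising parts, and slope $-\lambda$ elsewhere. Then $w(M)=0$.

We check that $w\ge0$. The net change of $w$ is positive over each of the first two teeth. It is the same over each of the $q$ pairs, so $w\ge0$ at the ends of the pairs. It is positive over the first tooth of a pair, so $w\geq0$ at the ends of all teeth. Finally, $w$ is concave on each tooth. It also follows that $w\ge\max\{a-b,\lambda b\}\ge1/2$ at every peak.

Let $\Gamma$ be the boundary of a square of side $M$ centered at the origin. Copy $w$ onto each side, counterclockwise. For distinct $x,y\in\Gamma$,
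$$w(y)-w(x)\le|x-y|, \tag{11}$$
with equality exactly when $y$ lies ahead of $x$ in a common rising part. If the points lie on a common side, this follows from $\lambda<1$. Otherwise, either they lie on adjacent sides with common corner $c$, and $w(y)\le|y-c|<|x-y|$, or they lie on opposite sides, and $w(y)\le M/2<|x-y|$.

*Step 2: the training set.* On each side, let $S^*$ contain all the peaks and the points $4N-2j-\frac12$ for $1\le j<N$. Then
$$n=4(N+1+2q)\le25N/\kappa .$$
The two peaks of a pair are $3/2-3\kappa$ apart. All other gaps on a side exceed $3/2$. The first training point on a side is at distance at least $2N+3/2$ from its initial corner. The minimum distance in $S^*$ is therefore $3/2-3\kappa$.

*Step 3: an invariant configuration.* Put a unit mass, called a *traveler*, at each point of integer arclength along $\Gamma$. A traveler at the boundary of two teeth belongs to the tooth that begins there. Since every $b<1$, each traveler lies in a rising part, strictly before its peak.

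In the first tooth, assign the travelers $4N-4j-4,\dots,4N-4j-1$ to the peak if $j=0$, and to $4N-2j-\frac12$ if $1\le j<N$. In any other tooth, assign its $a$ travelers to its peak $y$. Also assign to this peak two *parked* atoms, each of mass $(4-a)/2$, located at
$$y+\tfrac15\mathbf n\qquad\text{and}\qquad y-\tfrac45\mathbf n,$$
where $\mathbf n$ is the inner unit normal of the side. Every training point now receives mass 4. Dividing by $4n$ gives a probability measure $\mu^*$, together with a coupling $\pi^*$ of $\mu^*$ and the uniform measure on $S^*$.

We identify the tight pairs for the weights $w|_{S^*}$. By (11), the tight targets of a traveler are exactly the training points ahead of it in its rising part.

For a parked atom $x$ with peak $y$, the only tight target is $y$. To see this, first let $y'\ne y$ be a training point on the same side. The segment from $y$ to $y'$ either descends the falling part of the tooth of $y$ or runs backward through its rising part. Since $(1+\lambda)b\ge4/5$ and $2(a-b)\ge4/5$, we get $w(y')-w(y)\le|y-y'|-4/5$. Also $|x-y'|>|y-y'|$. Thus
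$$w(y')-|x-y'|<w(y)-\tfrac45\le w(y)-|x-y|.$$
Next let $y'$ lie on another side, at distance $t$ from the line containing the side of $y$. Then $w(y')\le t$. Hence $w(y')-|x-y'|$ is at most $1/5$ for the inner atom and at most $-4/5$ for the outer atom. Both values are smaller than $w(y)-|x-y|$, because $w(y)\ge1/2$.

So $\pi^*$ is supported on tight pairs. Under any choice of tight targets, one step advances each traveler to the next and swaps the two parked atoms of each peak. This defines a mass-preserving permutation $\sigma$ of the atoms of $\mu^*$.

*Step 4: contraction around the square.* Follow a traveler along one side, with direction $e$, using any sequence of tight targets. By (4), the derivative of the composed map at the initial corner is
$$ee^\top+\tau(I-ee^\top),\qquad\tau=\prod(1-1/R),$$
where $R$ ranges over the $M$ distances to the targets. Every $R$ is at least $\kappa$, so each factor has modulus at most $1/\kappa$. The traveler at $4N-1$ has only one tight target, at distance $1-\varepsilon$, and its factor has modulus at most $2\varepsilon$. Thus $|\tau|\le2\varepsilon\kappa^{-M}=1/4$.

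Consecutive sides are perpendicular. The derivative over two consecutive sides therefore has operator norm at most $1/4$.

*Step 5: stability.* Take $\rho_0\le1/8$ from Lemma A. There are finitely many two-side compositions, and each is smooth near its initial corner. We can therefore choose $\rho_1>0$ so that each of them maps the closed $\rho_1$-ball about that corner into the $\rho_1/2$-ball about the opposite corner, with all intermediate points within $\rho_0/2$ of the corresponding travelers.

By continuity, there is $\rho\in(0,\rho_0]$ such that the following statements hold whenever the training points are moved by at most $\rho$. Tightness always refers to the original indices.

- The preceding inclusions hold with $\rho_1$ and $\rho_0$ in place of $\rho_1/2$ and $\rho_0/2$.
- A point that starts within $\rho$ of a traveler and uses tight targets arrives within $\rho_1$ of the next corner. On the way, it stays within $\rho_0$ of the corresponding travelers.
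- A point that starts within $\rho$ of a parked atom and uses its tight target stays within $\rho_0$ of the $\sigma$-orbit of that atom. Here we use that $T_y\circ T_y=id$ on $\{0<|x-y|<1\}$.

Couple $X_0\sim\mu_0$ with an atom $x_I\sim\mu^*$ so that $|X_0-x_I|\le\rho$. Define $X_k$ and $Y_k$ as in the proof of Theorem 1. Suppose that all targets before time $k$ were almost surely tight. The three statements give $|X_k-x_{\sigma^k(I)}|\le\rho_0$. Since $\sigma^k(I)$ has the same law as $I$, Lemma A shows that the target at time $k$ is almost surely tight as well. By induction, $W_\infty(\mu_k,\mu^*)\le\rho_0$ for all $k$.

*Step 6: the error.* On each side, at least $N$ travelers have arclength in $[N/2,3N/2]$. They are at distance at least $N/2$ from $S^*$. Since $N/2-2\rho_0\ge N/4$,
$$\mu_k\{d_S\ge N/4\}\ge N/n\ge\kappa/25 .$$
Now multiply all lengths by $\eta$. We have $M\eta\le1$, $N\eta/4\ge\kappa/80$ and $n\le3/\eta$. This finishes the proof. ∎

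### Proof of Theorem 3

Let $h=1/\lfloor1/(20\eta)\rfloor$ and $\varepsilon=h/25$. For small $\eta$,
$$\varepsilon<\eta\le h/20 .$$
We omit the normalizing factor $1/104$, so the corner segments have density 1 and the heavy segments have density 25. We first construct the cycle in the slab $0\le z\le h$.

*Step 1: two configurations.* In the vertical plane over a side, use coordinates $(x,z)$. The corner segments are at $x=-3$ and $x=1$, and the heavy segment is at $x=0$. For $t\in[0,h]$, define the data points
$$A(t)=(-3,t),\quad B(t)=(0,t/25),\quad C(t)=(0,h-\varepsilon+t/25),\quad D(t)=(1,t).$$
We also write $A,B,C,D$ for the segments that these points trace. The segment $D$ of one side is the segment $A$ of the next.

On each side, we place three families of samples. Each has an even and an odd position, and an even and an odd target. The parameter $t$ carries Lebesgue measure on $(0,h)$.

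- The sample $P(t)$ lies on the segment $[A(t),B(t)]$. In the even phase, it is at distance $1+0.7h$ from $B(t)$ and has target $B(t)$. In the odd phase, it is $\eta$ closer to $B(t)$ and has target $A(t)$.
- The sample $Q(t)$ lies on the segment $[C(t),D(t)]$. In the even phase, it is at distance $0.5h$ from $C(t)$ and has target $D(t)$. In the odd phase, it is $\eta$ closer to $D(t)$ and has target $C(t)$.
- The sample $Z(u)$ lies on the line $x=0$. Here $u$ is uniform on $(0,1)$, with total mass $24h$. In the even phase, its height is $\eta+u(h-\eta)$, and its target has the smaller height $\varepsilon+u(h-\varepsilon)$. In the odd phase, its height is $u(h-\eta)$, and its target has the larger height $u(h-\varepsilon)$.

In either phase, the targets have density 1 on the corner segments and density 25 on the heavy segments. We thus have two couplings with the data in the slab. No sample coincides with its target. A step of length $\eta$ toward the targets exchanges the two phases. It remains to certify that both couplings are optimal.

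*Step 2: the critics.* We use (3). In the even phase, let $E$ be the union of the segments $B$ and $D$ of all four sides. In the odd phase, let it be the union of the segments $A$ and $C$.

Each component of $E$ is the set of targets $y(t)$ of exactly one family $P$ or $Q$. Let $V(t)$ be the unit direction from the sample to $y(t)$. Define $w$ on this component by
$$\frac{d}{dt}w(y(t))=V(t)^\top y'(t). \tag{12}$$
Choose the initial value $w(y(0))$ to be $0$ on corner segments, $-1+1.5h$ on $B$, and $-1+1.2h$ on $C$. The vertical component of $V$ has modulus at most $h$. Hence $w$ is $h$-Lipschitz on each component, and it differs from its initial value by at most $h^2$.

Let $p$ be the sample of this family with parameter $t_0$. We claim that $y(t_0)$ is the unique maximizer of $w(y)-|p-y|$ on the component. Indeed,
$$\frac d{dt}\big(w(y(t))-|p-y(t)|\big)=\Big(V(t)-\frac{y(t)-p}{|y(t)-p|}\Big)^{\!\top}y'(t),$$
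and $y'(t)$ points vertically upward. The segments carrying the family are strictly ordered in height, because both of their endpoints rise with $t$. For $t>t_0$, the point $p$ thus lies below the segment with parameter $t$. The unit direction from $p$ to $y(t)$ then has a larger vertical component than $V(t)$, so the derivative is negative. For $t<t_0$, it is positive by the same argument. This proves the claim.

*Step 3: comparison between components.* Up to $O(h)$, the intended component gives the value $-2$ at $P$, and the value $-1$ at $Q$ and on the heavy segment. Components that do not lie over the same side give at most $-3$ and $-2$, respectively, again up to $O(h)$. They can therefore be ignored.

The following table compares the components over the same side. Its entries are values of $\max_y\{w(y)-|p-y|\}$, up to errors $O(h^2)$ that are uniform in $p$. We use $\eta\le0.05h$.

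| Phase | Point $p$ | Intended component | Other components |
|---|---|---|---|
| even | $P(t)$ | $B$: $-2+0.8h$ | $\le-2+0.7h$ |
| even | $Q(t)$ | $D$: $-1+0.5h$ | $\le-1+0.46h$ |
| even | $(0,z)$, $\varepsilon\le z\le h$ | $B$: $\ge-1+0.5h$ | $\le-1$ |
| odd | $P(t)$ | $A$: $\ge-2+0.65h$ | $\le-2+0.55h$ |
| odd | $Q(t)$ | $C$: $\ge-1+0.65h$ | $\le-1+0.55h$ |
| odd | $(0,z)$, $0\le z\le h-\varepsilon$ | $C$: $\ge-1+0.2h$ | $\le-1$ |

To check the table, note that a distance of order one equals the horizontal distance up to $O(h^2)$. Up to the same error, the $x$-coordinates of $P$ and $Q$ are $-1-0.7h$ and $0.5h$ in the even phase, and they are larger by $\eta$ in the odd phase. The only further estimate is needed in the second row. There, up to $O(h^2)$, the distance from $Q(t)$ to $B$ is at least
$$\sqrt{(0.5h)^2+(h-2\varepsilon)^2}>1.04h .$$

For small $h$, the intended component therefore wins strictly in every row. By Step 2, the unique maximizer in (3) at each sample $P(t)$ or $Q(t)$ is its assigned target. So (2) holds for these families.

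In the third and sixth rows, the unique maximizer is the nearest endpoint of $B$ or $C$, since $w$ is $h$-Lipschitz there and $h<1$. On the line $x=0$, the function $f$ thus has slope $-1$ on $[\varepsilon,h]$ in the even phase, and slope $+1$ on $[0,h-\varepsilon]$ in the odd phase. So (2) also holds for the family $Z$. Every sample lies outside $E$ and has a unique maximizer, so $f$ is differentiable at every sample.

*Step 4: filling the unit interval.* Extend the samples and their targets to $0\le z\le1$ by repeated reflection across the planes $z=jh$. Since $1/h$ is an integer, the targets have law $\mu_D$ after normalization.

Extend each critic by composing it with the map that replaces $z$ by $\operatorname{dist}(z,2h\mathbb Z)$. This map is 1-Lipschitz and is an isometry on each slab. Hence the extended critics are 1-Lipschitz and satisfy (2). They are differentiable at all samples, because the samples lie in the interiors of the slabs. We have obtained an orbit of (1) with period two.

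The samples $P$ carry the fraction $1/26$ of the mass. Their $x$-coordinates lie between $-1-0.7h-O(h^2)$ and $-1-0.65h+O(h^2)$, which proves (i) for small $h$. Our optimal couplings satisfy $X\ne Y$, so Proposition 1 gives (ii). Finally, in each slab and on each side, mass $h$ lies within $O(h)$ of the segment above the midpoint, and mass $25h$ lies within $O(h)$ of the heavy segment. Hence $W_1(\mu_k,\mu^\circ)=O(h)$, which proves (iii). ∎
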